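# Federated Learning with Timely Update Dissemination: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) trains one model on data that remain on many devices. The devices differ in speed and in data, so the models that reach the server are stale and biased. Jia et al. proposed FedASMU and FedSSMU for this setting and stated that both converge to a critical point at an explicit rate. We show that this theorem is false as stated: two quadratic losses on the real line refute it. We then prove that the stated bound becomes true when the squared gradient dissimilarity $H^2$ is added, and that no smaller multiple of $H^2$ suffices. The stated bound itself holds when the devices have the same loss or arrive fairly at random. The main proof consists of one descent inequality and one induction. It never estimates the distance between a stale global model and the current one.

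## 1 Introduction

Federated Learning (FL) lets edge devices train a shared model without releasing their data [3]. In synchronous FL, the slowest selected device sets the pace. Asynchronous FL [4] avoids the wait by mixing each upload into the global model on arrival. The price is staleness, since the upload was computed from an older global model.

FedASMU [1, 2] reduces staleness by letting a device merge a fresher global model into its own during local training. FedSSMU [1] is its synchronous variant. The main theorem of Jia et al. [1, Theorem 1] bounds the smallest expected squared gradient norm along a run. Its proof splits the change in loss into several terms and controls them through distances between models.

That theorem cannot be proved at its printed strength, because it is false. Its assumptions let the server favor some devices over others, and the global model then stays away from the optimum. We prove a corrected statement, using one observation: every operation of FedASMU is a gradient step or a convex combination, and a convex combination preserves any upper bound on a convex loss. Our contributions are as follows:

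- We give a short proof of an explicit bound that holds for every learning rate and is linear in the staleness limit (Theorem 1).
- We deduce the bound of [1] with one extra term, the squared gradient dissimilarity $H^2$. For identical losses or fair arrivals, we obtain the bound as printed (Corollary 1).
- We show that the extra term is necessary in general and that its coefficient is optimal (Proposition 1).
- Like the proof in [1], Theorem 1 treats weights and delays as non-random. When they depend on the samples, the same argument gives a bound on each individual run, with a larger residual term (Theorem 2).

Section 2 reviews earlier work, and Section 3 sets up the problem. Sections 4 and 5 treat the asynchronous and synchronous methods. Section 6 gives the counterexamples, and Section 7 concludes. The upper bounds are proved in Appendix A.

## 2 Related Work

The closest analyses are those of FedAsync [4] and FedASMU [1, 2]. They use smoothness for the local steps and convexity for the aggregation, as we do. They then compare the losses of a stale model and the current model by bounding the distance between the two. Our proof omits this part.

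Bounding all iterates in a delay window at once is a classical technique for asynchronous iterations [11]. Feyzmahdavian, Aytekin and Johansson [12] use a recursion involving the maximum over the window to obtain geometric rates; see also [13, Lemmas 3.1 and 3.3]. Wu et al. [14] obtain step sizes independent of the delays through a maximum-norm analysis. Our induction is an additive version of this technique. Our descent inequality is the standard one for biased stochastic gradients [15].

It is also known that unequal influence of the devices changes the objective being minimized [8, 9]. Mishchenko et al. [7] obtain an additive dissimilarity term for asynchronous SGD with arbitrary delays. Uniform sampling of devices avoids such a term in [5, 6]. Mahran, Maranjyan and Richtárik [10, Appendix C] use two quadratics to show that a rescaled asynchronous SGD needs bounded heterogeneity. Our first two examples exhibit this known kind of bias in FedASMU. We know of no earlier correction of the theorem in [1].

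Two steps in the appendix of [1] fail (see Table 1 for notation):

1. **Summation over rounds.** The inequalities for $T$ rounds are added and divided by $T\mathcal L_{\min}$, but their error terms are counted once instead of $T$ times. Restoring the factor leaves the term $(\mathcal V^2+3\tau\mathcal G^2)\mathcal L_{\max}/\mathcal L_{\min}$, which exceeds the trivial bound $\mathcal G^2$.
2. **Distance between global models.** The estimate of $\|w_{o+1}-w_o\|$ assumes that the upload mixed into $w_o$ was trained from $w_o$. A stale upload was trained from an earlier model.

## 3 System Model and Motivation

**Table 1: Main notation**

| Notation | Definition |
|---|---|
| $m$; $m'$ | Number of devices; number triggered at a time |
| $\mathcal F$; $\mathcal F_i$ | Global loss; loss of Device $i$ |
| $T$; $\tau$; $\eta$ | Number of global updates; staleness limit; learning rate |
| $\mathcal L_t\in[\mathcal L_{\min},\mathcal L_{\max}]$ | Number of local steps behind update $t$, with $\mathcal L_{\min}\ge1$ |
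| $w_t$ | Global model of version $t$ |
| $x_{t,l}$; $y_{t,l}$ | Local model before and after the $l$-th gradient step |
| $\alpha_t$; $\beta_{t,l}$ | Mixing weights on the server and on the device |
| $\mathcal G$; $\mathcal V$; $H$ | Bounds on gradient size, gradient error and dissimilarity |

### 3.1 System Model

Device $i$ holds a finite dataset $\mathcal D_i$ and has a loss $\mathcal F_i:\mathbb R^d\to\mathbb R$. Let $p_i$ be its share of all the data. Starting from a fixed model $w_0$, the system seeks to minimize
$$\mathcal F(w)=\sum_{i=1}^m p_i\,\mathcal F_i(w).$$
We write $\nabla\mathcal F_i(w;\zeta)$ for the gradient on a mini-batch $\zeta\sim\mathcal D_i$.

### 3.2 Motivation

Suppose that the gradient is large throughout a run. Then every local step lowers the expected loss by a fixed amount. We compare the expected global loss with a decreasing linear function of the version number. A stale model is at most $\tau-1$ versions behind on this line, and the server passes on at least a fraction $\alpha_{\min}$ of any gain. A decrease of $\tau-1+1/\alpha_{\min}$ times the drop per version therefore keeps the loss below the line. The total decrease in loss limits the slope, and hence the gradient.

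## 4 Asynchronous Federated Learning with Timely Update Dissemination

### 4.1 Overall Method

The server discards uploads whose staleness exceeds $\tau$. We number the accepted uploads $t=0,\dots,T-1$ and call the local training behind upload $t$ *job $t$*. It runs on Device $i_t$, starts from $y_{t,0}=w_{o_t}$, and may receive a fresher model $w_{g_t}$. For $l=1,\dots,\mathcal L_t$, the device computes
$$x_{t,l}=(1-\beta_{t,l})\,y_{t,l-1}+\beta_{t,l}\,w_{g_t},\qquad y_{t,l}=x_{t,l}-\eta\,h_{t,l},\tag{1}$$
where $h_{t,l}=\nabla\mathcal F_{i_t}(x_{t,l};\zeta_{t,l})$ uses a fresh mini-batch. At steps without a merge, $\beta_{t,l}=0$. The server then sets
$$w_{t+1}=(1-\alpha_t)\,w_t+\alpha_t\,y_{t,\mathcal L_t}.\tag{2}$$
As in [1], the versions and weights satisfy
$$\max(0,t-\tau+1)\le o_t\le g_t\le t,\qquad 0<\alpha_{\min}\le\alpha_t\le1,\qquad 0\le\beta_{t,l}\le1.\tag{3}$$

We call $(o_t,g_t,\mathcal L_t,\alpha_t,\beta_{t,l})_{t,l}$ the *schedule*. FedASMU tunes the weights and merge times during training, but the proof in [1] takes them outside expectations as constants. We likewise take the schedule to be arbitrary and non-random, except in Theorem 2. We consider two models for the devices:

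- **Arbitrary arrivals:** $i_0,\dots,i_{T-1}$ is any fixed sequence.
- **Fair arrivals:** the $i_t$ are independent, with $\mathbb P(i_t=i)=p_i$.

Fair arrivals are an additional hypothesis. Triggering devices at random does not ensure them, because a device's speed affects the order, staleness and acceptance of its uploads.

### 4.2 Convergence Analysis

We use the five assumptions of [1], each for every device $i$.

**Assumption 1** ($L$-smoothness). $\mathcal F_i$ is differentiable, and $\mathcal F_i(y)\le\mathcal F_i(x)+\langle\nabla\mathcal F_i(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**Assumption 2** (Strong convexity). For some $\mu>0$ and all $x,y$, $\langle\nabla\mathcal F_i(x)-\nabla\mathcal F_i(y),x-y\rangle\ge\mu\|x-y\|^2$.

**Assumption 3** (Unbiased sampling). $\mathbb E_\zeta\nabla\mathcal F_i(w;\zeta)=\nabla\mathcal F_i(w)$.

**Assumption 4** (Bounded gradient). $\mathbb E_\zeta\|\nabla\mathcal F_i(w;\zeta)\|^2\le\mathcal G^2$.

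**Assumption 5** (Bounded variance). $\mathbb E_\zeta\|\nabla\mathcal F_i(w;\zeta)-\nabla\mathcal F(w)\|^2\le\mathcal V^2$.

Here $w$ ranges over the global and local models that the run can produce. Assumption 4 cannot be imposed on all of $\mathbb R^d$, since it would then contradict Assumption 2. The second $\nabla$ in Assumption 5 is missing from the statement in [1] but present in its proof.

Define the dissimilarity $H=\sup_{i,w}\|\nabla\mathcal F_i(w)-\nabla\mathcal F(w)\|$ over the same models. Jensen's inequality gives $H\le\mathcal V$ and $\|\nabla\mathcal F_i(w)\|,\|\nabla\mathcal F(w)\|\le\mathcal G$. Put
$$\varepsilon=\min_{t,l}\mathbb E\|\nabla\mathcal F(x_{t,l})\|^2,\qquad \Delta=\mathbb E[\mathcal F(w_0)-\mathcal F(w_T)],\qquad R=\frac1{\alpha_{\min}}+\tau-1,$$
and write $a_+=\max(a,0)$.

For $\eta=1/\sqrt T$ and $T=\mathcal L_{\min}^6$, the claim of [1, Theorem 1], with repeated terms listed once, is
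$$\begin{aligned}\varepsilon\le{}&\frac{2\Delta}{\alpha_{\min}\mathcal L_{\min}^3}+\mathcal O\Big(\frac{L\mathcal G^2\mathcal L_{\max}}{\mathcal L_{\min}^3}\Big)+\mathcal O\Big(\frac{\mathcal L^i\mathcal V^2}{\mathcal L_{\min}^7}\Big)+\mathcal O\Big(\frac{\tau\mathcal G^2\mathcal L_{\max}}{\mathcal L_{\min}^7}\Big)\\&+\mathcal O\Big(\frac{\mathcal G^2\mathcal L_{\max}}{\mathcal L_{\min}^3}\Big)+\mathcal O\Big(\frac{L\tau^2\mathcal G^2\mathcal L_{\max}^2}{\mathcal L_{\min}^3}\Big),\end{aligned}\tag{4}$$
where $\mathcal L^i$ is the number of local steps on Device $i$. The statement in [1] leaves the local index $l$ unspecified. Its proof averages over $t$ and $l$, so we minimize over both.

**Theorem 1.** *Under Assumptions 1–5, for every $\eta>0$ and $T\ge1$,*
$$\varepsilon\le\frac{2R\,\Delta_+}{\eta T}+L\eta\mathcal G^2+B,\qquad B=\begin{cases}H^2&\text{for arbitrary arrivals,}\\ 8L\eta\mathcal L_{\max}\mathcal G^2&\text{for fair arrivals.}\end{cases}$$

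**Corollary 1.** *Let also $\eta=1/\sqrt T$ and $T=\mathcal L_{\min}^6$. Put $\kappa=\tau-1$ if $\Delta\ge0$, and $\kappa=1/\alpha_{\min}$ otherwise. Then*
$$\varepsilon\le\frac{2\Delta}{\alpha_{\min}\mathcal L_{\min}^3}+\Big(L+\frac\kappa\mu\Big)\frac{\mathcal G^2}{\mathcal L_{\min}^3}+B.\tag{5}$$
*Hence (4) holds with $H^2$ added to its right side. It holds as printed if $H=0$ or if arrivals are fair. The hidden constants depend only on $\mu$ when $\Delta\ge0$, and only on $\mu$ and $\alpha_{\min}$ otherwise.*

The next result covers the adaptive rules of FedASMU and any other way of choosing the schedule.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let the schedule and the devices depend on the samples in any way, subject to (3). Then every run satisfies*
$$\min_{t,l}\|\nabla\mathcal F(x_{t,l})\|^2\le\frac{2R\,(\mathcal F(w_0)-\mathcal F(w_T))_+}{\eta T}+L\eta\widehat{\mathcal G}^2+\widehat{\mathcal V}^2,$$
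*where $\widehat{\mathcal G}=\max_{t,l}\|h_{t,l}\|$ and $\widehat{\mathcal V}=\max_{t,l}\|h_{t,l}-\nabla\mathcal F(x_{t,l})\|$.*

All three statements are proved in Appendix A.

## 5 Synchronous Federated Learning with Timely Update Dissemination

In each round of FedSSMU, $m'$ devices start from the same global model, and the server mixes in their uploads one at a time. Number the accepted uploads consecutively across rounds. If upload $t$ is the $k$-th accepted one of its round, then $o_t=t-k+1$ and $k\le\min(\tau,m')$. Any model merged on the device comes from the same round.

Thus (1)–(3) hold with $\min(\tau,m')$ in place of $\tau$. Theorems 1 and 2 and Corollary 1 therefore apply to FedSSMU, with $T$ counting aggregations.

## 6 Counterexamples

**Proposition 1.** *Under Assumptions 1–5 alone, (4) is false for both FedASMU and FedSSMU, even if its hidden constants may depend on $L,\mu,\mathcal G,\mathcal V,\tau$ and $\alpha_{\min}$. For FedASMU, it remains false after adding $\theta H^2$, for any fixed $\theta<1$.*

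Sections 6.2 and 6.3 prove the proposition. Section 6.4 shows that the constants in Corollary 1 cannot be absolute.

### 6.1 Setup

All examples have $d=1$, $w_0=0$, equal shares $p_i$ and exact gradients. Every job has $n$ steps, where $n\ge4$ is even, so $T=n^6$ and $\eta=n^{-3}$. Devices are triggered once per period. If $\Delta=0$ and the parameters listed in Proposition 1 are fixed, the right side of (4) is $\mathcal O(1/n)$.

In each example, $|\nabla\mathcal F|$ is bounded away from zero at every global and local model. The choice of models over which the minimum in (4) is taken is therefore immaterial.

The server weight in [1] is
$$\alpha=\frac{\mu_\alpha\xi}{1+\mu_\alpha\xi},\qquad \xi=\frac{\lambda}{\sqrt t\,(t-o+1)^\sigma}+\iota,$$
where $\lambda,\sigma,\iota$ are tuned by gradient steps. We initialize $\lambda=0$ and $\sigma=\iota=\mu_\alpha=1$, which gives $\alpha=1/2$.

### 6.2 Impact of Device Heterogeneity

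Let $\mathcal F_1(w)=w^2/2$ and $\mathcal F_2(w)=(w-2)^2/2$, so that $\nabla\mathcal F(w)=w-1$. Take $\tau=2$. In each period, the server triggers one idle device at random. Device 1 finishes within a period, while Device 2 needs four.

During each job of Device 2, Device 1 updates the global model at least twice. Every upload of Device 2 is therefore discarded. Device 1 starts at its own minimizer and returns it, so $w_t=0$ for all $t$.

This remains true with all the adaptive rules of [1] switched on. The gradients used there to tune $\lambda,\sigma,\iota$ are multiples of the difference between an accepted upload and its starting model. That difference is zero, so $\alpha_t=1/2$ throughout.

The local models of Device 2 lie in $[0,2n^{-2}]$. Hence Assumptions 1–5 hold with $L=\mu=1$, $\mathcal G=2$ and $\mathcal V=H=1$. We have $\Delta=0$ and
$$\varepsilon=1=H^2\qquad\text{for every }n.$$
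For $\theta<1$ and large $n$, this exceeds $\theta H^2+\mathcal O(1/n)$. Both claims about FedASMU follow.

### 6.3 Impact of Arrival Order

The claim (4) also fails when the devices participate equally often and nothing is discarded. Let $\mathcal F_1(w)=(w+2)^2/2$ and $\mathcal F_2(w)=(w-1)^2/2$, so that $\nabla\mathcal F(w)=w+1/2$. Take $m'=\tau=2$, and keep $\alpha_t=1/2$ by setting the tuning rates to zero.

Both devices start together and finish within the period. Device 1 uploads first, but only after Device 2 has begun its last step, so no request finds a fresher model. This is a run of both FedASMU and FedSSMU.

Put $q=1-(1-\eta)^n\le n^{-2}$. Starting from $0$, the devices upload $-2q$ and $q$. Therefore
$$w_1=\tfrac12\cdot0+\tfrac12(-2q)=-q,\qquad w_2=\tfrac12(-q)+\tfrac12q=0,$$
and the run repeats. All models lie in $[-2q,q]\subset[-1/8,1/16]$. The assumptions hold with $L=\mu=1$, $\mathcal G=3$ and $\mathcal V=3/2$. Since $T$ is even, $\Delta=0$. Yet $\varepsilon\ge(3/8)^2$ for every $n$, which contradicts (4) and completes the proof of Proposition 1. ∎

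### 6.4 Impact of the Hidden Constants

Take $m=m'=\tau=n^2$ devices with the same loss $\mathcal F(w)=w+\mu w^2/2$, where $L=\mu=n^{-6}$. As in Section 6.3, all devices start together in each period, none merges, and $\alpha_t=1/2$.

On $[-n^2,0]$, the gradient lies in $[1-n^{-4},1]$, so a job moves left by at most $n^{-2}$. There are $n^4$ periods, so all models stay in this interval. Thus $\mathcal G=1$, $\mathcal V=H=0$, $0\le\Delta\le n^2$, and $\varepsilon\to1$. With absolute constants, the right side of (4) would be $\mathcal O(1/n)$. The constants must therefore depend on the curvature, even for identical losses.

When $\Delta<0$, as happens if $w_0$ is optimal and the gradients are noisy, the constants must also depend on $\alpha_{\min}$. Indeed, $\alpha_{\min}$ is only a lower bound, and letting it tend to zero sends the first term of (4) to $-\infty$.

## 7 Conclusion

The convergence theorem stated for FedASMU and FedSSMU is false without a condition on the data or on the arrivals. Adding $H^2$ repairs it, and the printed bound holds for identical losses or fair arrivals. Because the methods mix whole models, convexity handles staleness, device-side merging and server-side aggregation in a single induction. For weights that depend on the samples, we have proved only the bound of Theorem 2, whose residual term need not vanish.

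## A Appendix

### A.1 Convergence Analysis

*Proof of Theorem 1 for arbitrary arrivals.* As an average of the $\mathcal F_i$, the loss $\mathcal F$ is convex and $L$-smooth.

**Descent.** Fix a step $(t,l)$ and drop its indices. By Assumption 3 and the inequality $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$,
$$2\,\mathbb E\langle\nabla\mathcal F(x),h\rangle=2\,\mathbb E\langle\nabla\mathcal F(x),\nabla\mathcal F_{i_t}(x)\rangle\ge\varepsilon-B.\tag{6}$$
Put $c=\eta(\varepsilon-B-L\eta\mathcal G^2)/(2R)$. Smoothness, Assumption 4 and (6) give
$$\mathbb E\mathcal F(y)\le\mathbb E\mathcal F(x)-\eta\,\mathbb E\langle\nabla\mathcal F(x),h\rangle+\tfrac12L\eta^2\mathcal G^2\le\mathbb E\mathcal F(x)-cR.\tag{7}$$
The theorem says exactly that $cT\le\Delta_+$, so we may assume $c>0$.

**Induction.** We show that $\mathbb E\mathcal F(w_t)\le u_t:=\mathcal F(w_0)-ct$ for $0\le t\le T$. This is clear for $t=0$. Suppose it holds for all versions up to $t$.

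By (3), both $y_{t,0}=w_{o_t}$ and $w_{g_t}$ have expected loss at most $M=u_t+c(\tau-1)$. If $\mathbb E\mathcal F(y_{t,l-1})\le M$, then convexity gives $\mathbb E\mathcal F(x_{t,l})\le M$, and (7) gives $\mathbb E\mathcal F(y_{t,l})\le M-cR\le M$. Applying this for $l=1,\dots,\mathcal L_t$ yields
$$\mathbb E\mathcal F(y_{t,\mathcal L_t})\le M-cR=u_t-\frac c{\alpha_{\min}}.$$
By (2) and convexity,
$$\mathbb E\mathcal F(w_{t+1})\le(1-\alpha_t)u_t+\alpha_t\Big(u_t-\frac c{\alpha_{\min}}\Big)\le u_t-c=u_{t+1}.$$
This completes the induction. At $t=T$, the claim reads $cT\le\Delta$. ∎

*Proof of Corollary 1.* Strong convexity gives $0\le\mathcal F(w)-\min\mathcal F\le\|\nabla\mathcal F(w)\|^2/(2\mu)$ [17, Theorem 2.1.10]. Applied at $w_0$ and $w_T$, this shows that $|\Delta|\le\mathcal G^2/(2\mu)$. For either sign of $\Delta$, it follows that
$$2R\Delta_+\le\frac{2\Delta}{\alpha_{\min}}+\frac{\kappa\mathcal G^2}{\mu}.$$
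Since $\eta T=1/\eta=\mathcal L_{\min}^3$, Theorem 1 gives (5).

The first $\mathcal O$-term of (4) absorbs $L\mathcal G^2/\mathcal L_{\min}^3$, and also $B$ when arrivals are fair. If $\Delta\ge0$, the last $\mathcal O$-term absorbs the term containing $\kappa$, because $\mu\le L$ gives $\kappa/\mu\le L\tau^2/\mu^2$. If $\Delta<0$, the fourth $\mathcal O$-term absorbs it, with constant $1/(\mu\alpha_{\min})$. ∎

### A.2 Fair Arrivals

*Proof of Theorem 1 for fair arrivals.* Only the inequality in (6) needs a new argument. We use an independent copy, as in stability arguments [16].

Rerun job $t$ from the same $w_{o_t}$ and $w_{g_t}$, with an independently drawn device and independent mini-batches. Let $x'$ be the resulting copy of $x=x_{t,l}$. The two global models depend only on jobs $0,\dots,t-1$. Hence $x'$ has the same law as $x$ and is independent of $i_t$.

A merge multiplies the difference between the two copies by $1-\beta\in[0,1]$. A gradient step increases its expected norm by at most $2\eta\mathcal G$. Thus $\mathbb E\|x-x'\|\le2\eta\mathcal L_{\max}\mathcal G$.

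Let $\varphi_i(w)=\langle\nabla\mathcal F(w),\nabla\mathcal F_i(w)\rangle$. A convex function satisfying Assumption 1 has an $L$-Lipschitz gradient [17, Theorem 2.1.5]. Both gradients in $\varphi_i$ have norm at most $\mathcal G$ at $x$ and $x'$, so
$$|\varphi_i(x)-\varphi_i(x')|\le2L\mathcal G\|x-x'\|.$$
By independence and equality of laws, $\mathbb E\varphi_{i_t}(x')=\mathbb E\|\nabla\mathcal F(x')\|^2\ge\varepsilon$. Therefore
$$2\,\mathbb E\varphi_{i_t}(x)\ge2\varepsilon-8L\eta\mathcal L_{\max}\mathcal G^2\ge\varepsilon-B,$$
which is (6). The rest of the proof is unchanged. ∎

### A.3 Adaptive Schedules

*Proof of Theorem 2.* Fix a run, and let $\varepsilon$ now denote $\min_{t,l}\|\nabla\mathcal F(x_{t,l})\|^2$. At every step,
$$2\langle\nabla\mathcal F(x),h\rangle\ge\|\nabla\mathcal F(x)\|^2-\|h-\nabla\mathcal F(x)\|^2\ge\varepsilon-\widehat{\mathcal V}^2.$$
So (7) holds without expectations, with $B=\widehat{\mathcal V}^2$ and with $\widehat{\mathcal G}$ in place of $\mathcal G$. The induction in Appendix A.1 uses only (1)–(3), (7) and convexity, so it applies to this run without expectations. ∎
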